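\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hs}{H^{c}_{\mathrm{sup}}}
\newcommand{\Hi}{H^{\chi}_{\mathrm{inf}}}
\newcommand{\OI}{O_{\mathrm{I}}}
\newcommand{\OII}{O_{\mathrm{II}}}
\newcommand{\eps}{\varepsilon}

\title{A barrier proof of convergence of the explicit-impulse scheme for one-dimensional zero-sum impulse games with locally bounded optimal impulses}
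\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
In this paper, we give a direct proof of the convergence theorem of El Asri and Zolome for the semi-Lagrangian explicit-impulse scheme of a zero-sum stochastic impulse game in one space dimension. As in their work, the data satisfy Cosso's cost condition and a bounded continuous viscosity solution is given. From their Hausdorff approximation property for the impulse sets we keep two consequences: optimal impulses are locally bounded, and those of the solution can be approximated by the scheme. We trap the numerical solution between two smooth barriers by looking at the first time step at which it would cross one of them. The proof needs no half-relaxed limits, no nonlocal consistency and no comparison theorem for the quasi-variational inequality. An example shows that the hypothesis on the impulses cannot be omitted.
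\end{abstract}
\hrule

\section{Introduction}
Games in which each intervention carries a fixed cost arise in exchange rate management and in other parts of mathematical finance. Their values are rarely known in closed form, so one needs numerical schemes together with a guarantee that they compute the right function. The viscosity approach to stochastic differential games goes back to Fleming \& Souganidis \cite{FS}. Cosso \cite{Co} extended it to two impulse players, and El Asri \& Mazid \cite{EM} studied costs that are not monotone in time. El Asri \& Zolome \cite{EZ} then proposed a scheme for this game, whose convergence is our subject.

\medskip
\noindent\textit{1.1. Background.} The Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation of the game is
\begin{equation}\label{HJBI}
\begin{cases}
\max\big\{\min\big[-V_t-\cL V-f,\;V-\Hs V\big],\;V-\Hi V\big\}=0&\text{on }[0,T)\times\R,\\
V(T,\cdot)=g&\text{on }\R,
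\end{cases}
\end{equation}
where $\cL V=bV_x+\frac12\sigma^2V_{xx}$ and
\[
\Hs V(t,x)=\sup_{\xi\in\cU}\{V(t,x+\xi)-c(t,\xi)\},\qquad
\Hi V(t,x)=\inf_{\eta\in\cV}\{V(t,x+\eta)+\chi(t,\eta)\}.
\]
The scheme of \cite{EZ} is one-dimensional. It adapts to two players the explicit-impulse scheme studied by Azimzadeh \& Forsyth \cite{AF}. The main result, \cite[Corollary 3.1]{EZ}, says that its solution converges locally uniformly to the viscosity solution of \eqref{HJBI}.

The proof in \cite{EZ}, which is the only one we know, has three layers. The scheme is first checked to be monotone, stable and nonlocally consistent. One then applies \cite[Theorem 2.2]{EZ}, which is quoted from the extension by Azimzadeh, Bayraktar \& Labahn \cite{ABL} of the theorem of Barles \& Souganidis \cite{BS}. That theorem in turn rests on a comparison principle for \eqref{HJBI}. The principle is needed for half-relaxed limits, which are only semicontinuous, whereas the versions in \cite{Co,EM} concern continuous functions.

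\medskip
\noindent\textit{1.2. Contribution.} We replace the three layers by one barrier argument. The starting point is that the cost condition of \cite{Co,EZ} makes \emph{every} impulse of the maximizer more expensive than \emph{every} impulse of the minimizer. On the line, it follows that either only one player has useful impulses, or all useful impulses go in the same direction. In each case we write down a function $\Psi$ that decreases along useful impulses. Then $V\pm\eps\Psi$ are strict super- and subsolutions, and once they are smoothed the scheme cannot cross them. The only outside result in the proof is Alexandrov's theorem on second derivatives of concave functions.

Theorem \ref{main} has the conclusion of \cite[Corollary 3.1]{EZ}. It allows degenerate coefficients of linear growth and needs no relation between the time and space steps. As in \cite{EZ}, the existence of a bounded continuous solution is taken as given. We make explicit that the grids must fill out $\R$. One further point deserves attention. The proof in \cite{EZ} relies on a Hausdorff convergence property of the discrete impulse sets, stated without proof as \cite[Proposition 3.2]{EZ}. We treat this as a hypothesis and assume only two of its consequences (Assumption \ref{A2}). Without such a hypothesis the convergence statement is false.

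Several tools are borrowed. Rescaling a solution to make an impulse constraint strict is due to K.~Ishii \cite{KI}. Comparing a scheme with smooth approximate sub- and supersolutions is the method of Krylov \cite{Kr} and Barles \& Jakobsen \cite{BJ}. The smoothing lemma is a parabolic form of a standard inf-convolution argument, see Jensen, Lions \& Souganidis \cite{JLS} and H.~Ishii \cite{HI}. What we add is the use of the gap between the costs and the function $\Psi$, which handles both players at once.

\medskip
\noindent\textit{1.3. Organization of the paper.} Section \ref{s2} gives the assumptions and their first consequences, and Section \ref{s3} describes the scheme. In Section \ref{s4} we build the barriers and prove convergence. Section \ref{s5} contains the counterexample, and Section \ref{s6} concludes.

\section{Assumptions and setting of the problem}\label{s2}
\subsection{The two-player impulse game}
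Between interventions the state is a diffusion with drift $b$ and volatility $\sigma$. Player I, who maximizes, may shift it by $\xi\in\cU$ at cost $c$. Player II, who minimizes and has priority, may shift it by $\eta\in\cV$ at cost $\chi$. Here $\cV\subset\cU$ are nonempty convex cones of $\R$. The running and terminal rewards are $f$ and $g$. We write $Q=[0,T]\times\R$ and $\cP=-\partial_t-\cL$, and $\|\cdot\|$ is the supremum norm. We need only the following part of \cite[Assumption 2.1]{EZ}.

\begin{ass}\label{A1}
$[\mathbf H_{b,\sigma}]$ $b$ and $\sigma$ are continuous on $Q$ and Lipschitz in $x$, uniformly in $t$. In particular they have at most linear growth.

\noindent$[\mathbf H_{f,g}]$ $f$ and $g$ are bounded and continuous.

\noindent$[\mathbf H_{c,\chi}]$ $c$ and $\chi$ are uniformly continuous and bounded below by a constant $k>0$. There is a function $\vartheta:[0,T]\to(0,\infty)$ such that, for all $t$, all $\xi_1,\xi_2\in\cU$ and all $\eta\in\cV$,
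\begin{equation}\label{cosso}
c(t,\xi_1+\eta+\xi_2)\le c(t,\xi_1)-\chi(t,\eta)+c(t,\xi_2)-\vartheta(t).
\end{equation}
\end{ass}

The costs extend continuously to the closures of the cones, so we may take the cones closed. After changing $x$ to $-x$ if necessary, $\cV$ is $\{0\}$, $\R$ or $[0,\infty)$.

\begin{lem}\label{gap}
The functions $\underline c(t)=\inf_{\cU}c(t,\cdot)$ and $\overline\chi(t)=\sup_{\cV}\chi(t,\cdot)$ are finite and continuous, and $\kappa:=\min_{[0,T]}(\underline c-\overline\chi)$ is positive.
\end{lem}
\begin{proof}
The left side of \eqref{cosso} is at least $\underline c(t)$. Taking the infimum over $\xi_1,\xi_2$ on the right gives $\chi(t,\eta)+\vartheta(t)\le\underline c(t)$. Continuity follows from the uniform continuity of the costs.
\end{proof}

\subsection{The HJBI quasi-variational inequality}
\begin{defi}
A continuous function $V$ on $Q$ with $V(T,\cdot)=g$ is a viscosity solution of \eqref{HJBI} if, for every $\phi\in C^{1,2}$, the quantity
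\[
\max\{\min[\cP\phi-f,\;V-\Hs V],\;V-\Hi V\}
\]
is $\le0$ at each local maximum, and $\ge0$ at each local minimum, of $V-\phi$ in $[0,T)\times\R$.
\end{defi}

Sub- and supersolutions of a linear equation $\cP w=F$ are understood in the same way, and are tested only at points with $t<T$.

From now on $V$ is a bounded continuous viscosity solution. In \cite{EZ} it is the value of the game, with existence and uniqueness quoted from \cite{EM}. We use nothing about it beyond the definition. Fix a constant $B\ge\max(\|V\|,\,\|g\|+T\|f\|)$.

For an impulse $\zeta$ applied at $(t,x)$ and a function $u$, we write $[u]=u(t,x+\zeta)-u(t,x)$. The \emph{loss} of the impulse is
\[
\ell=c(t,\zeta)-[V]\quad\text{for player I},\qquad \ell=\chi(t,\zeta)+[V]\quad\text{for player II},
\]
and $\ell^+=\max(\ell,0)$. The infimum of the losses at a point is $V-\Hs V$ for player I and $\Hi V-V$ for player II. An impulse that attains it is \emph{optimal for $V$}. We set
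\[
\OI=\{V>\Hs V\},\qquad \OII=\{V<\Hi V\}.
\]
By the definition, $V$ is a subsolution of $\cP V=f$ in $\OI$ and a supersolution in $\OII$.

\section{Discretization and numerical scheme}\label{s3}
\subsection{Grid and intervention operators}
Let $h=T/N$ and $\tau^n=T-nh$. For each $h$, let $x_0<\dots<x_M$ be a uniform grid of step $\Delta x$, with
\begin{equation}\label{grid}
\Delta x\to0,\qquad x_0\to-\infty,\qquad x_M\to+\infty\qquad\text{as }h\to0.
\end{equation}
The points $(\tau^n,x_i)$ are the \emph{nodes}, and $b^n_i,\sigma^n_i,f^n_i$ are the values of the data there. For a grid function $u$, we denote by $\tilde u$ its piecewise linear interpolant, extended by constants outside $[x_0,x_M]$. We put $(\cD^2u)_i=(u_{i+1}-2u_i+u_{i-1})/\Delta x^2$ for $0<i<M$, and $(\cD^2u)_i=0$ at the two ends.

Each node carries finite nonempty sets $\cU^h\subset\cU$ and $\cV^h\subset\cV$ of \emph{available} impulses. At $(\tau^n,x_i)$ the discrete intervention operators are
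\begin{align*}
(H^cV^{n-1})_i&=\max_{\xi\in\cU^h}\{\tilde V^{n-1}(x_i+\xi)-c(\tau^{n-1},\xi)\},\\
(H^\chi V^{n-1})_i&=\min_{\eta\in\cV^h}\{\tilde V^{n-1}(x_i+\eta)+\chi(\tau^{n-1},\eta)\}.
\end{align*}
An impulse that attains the extremum is \emph{optimal for the scheme}. Evaluating the costs at $\tau^n$ instead would change nothing below.

\subsection{The explicit-impulse scheme}
The numerical solution $V^h(\tau^n,x_i)=V^n_i$ of \cite{EZ} is defined by $V^0_i=g(x_i)$ and, for $1\le n\le N$,
\begin{equation}\label{scheme}
V^n_i-\tfrac h2(\sigma^n_i)^2(\cD^2V^n)_i=\min\Big\{\max\big\{\tilde V^{n-1}(x_i+hb^n_i)+hf^n_i,\;(H^cV^{n-1})_i\big\},\;(H^\chi V^{n-1})_i\Big\}.
\end{equation}
The next lemma is the usual stability estimate, which also appears in \cite{EZ}.

\begin{lem}\label{stab}
The scheme has a unique solution, and $|V^n_i|\le B$.
\end{lem}
\begin{proof}
Write the left side of \eqref{scheme} as $(AV^n)_i$. For any grid function $u$ we have $(Au)_i\ge u_i$ where $u$ is largest, and $(Au)_i\le u_i$ where it is smallest. Hence $\|u\|\le\|Au\|$ and $A$ is invertible. Since the costs are positive, the right side has modulus at most $\|V^{n-1}\|+h\|f\|$. The bound follows by induction.
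\end{proof}

\subsection{Approximation of the impulse sets}
\begin{ass}\label{A2}
$[\mathbf H_{\cU,\cV}]$ There is a continuous nondecreasing $\rho:[0,\infty)\to[0,\infty)$ with the following property. Call an impulse $\zeta$ at $(t,x)$ \emph{short} if $|\zeta|\le\rho(|x|)$. Whenever $h\to0$ along a sequence and nodes $(\tau^n,x_i)$ with $n\ge1$ converge to $z\in Q$, then, along a subsequence and for each player:
\begin{itemize}
\item[(i)] some short impulse that is optimal for $V$ at $z$ is a limit of impulses available at these nodes;
\item[(ii)] some impulses that are optimal for the scheme at these nodes converge to a short impulse at $z$.
\end{itemize}
\end{ass}

\begin{rem}
This is implied by what is used in \cite{EZ}. In Proposition 3.2 and the proof of Lemma 3.4 of that paper, the finite sets $\cU^h(t,x)$ depend continuously on $(t,x)$. They converge locally uniformly, in the Hausdorff metric, to sets $\cU(t,x)$ over which the supremum in $\Hs$ is taken, and likewise for $\cV$. The limit sets are then locally bounded, which provides $\rho$. Compactness gives (i) and (ii).

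The assumption can also be met by construction. Suppose that at every point both players have an optimal impulse for $V$ of size at most $\rho(|x|)$. Then (i) and (ii) hold if the available impulses are the short ones that lead to a node. For instance, if $V$ is periodic in $x$ and the costs are nondecreasing in $|\zeta|$, one can take $\rho$ equal to the period.
\end{rem}

\section{Convergence analysis}\label{s4}
Assumptions \ref{A1} and \ref{A2} and condition \eqref{grid} are in force throughout this section.

\subsection{A Lyapunov function for the impulses}
\begin{lem}\label{basic}
The functions $\Hs V$ and $\Hi V$ are continuous, so $\OI$ and $\OII$ are open in $Q$. The losses of player II are nonnegative on $Q$, and those of player I are nonnegative on $\OII$.
\end{lem}
\begin{proof}
Every point of $Q$ is a limit of nodes. By (i), the extrema defining $\Hs V$ and $\Hi V$ can therefore be taken, locally, over a fixed compact set. This gives continuity. The points of $[0,T)\times\R$ at which a smooth function touches $V$ from above are dense in $Q$: maximize $V(z)-m|z-z_0|^2$ with $m$ large. At these points $V\le\Hi V$, so this holds everywhere. Touching from below gives in the same way $V\ge\Hs V$ on $\OII$.
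\end{proof}

\begin{lem}\label{weight}
For every $r_1\ge1$ there is a smooth function $\psi(x)$ that vanishes on $[-r_1,r_1]$, is nondecreasing in $|x|$ and tends to $+\infty$ with $|x|$, such that $\cL\psi$ is bounded and $[\psi]\le k/2$ for all short impulses.
\end{lem}
\begin{proof}
Let $\beta$ be smooth, even and nondecreasing in $|x|$, with $\beta=0$ on $[-1,1]$ and $\beta=1$ outside $[-2,2]$. Put
\[
r_{j+1}=2r_j+\rho(2r_j),\qquad \psi(x)=\frac k2\sum_{j\ge1}\beta(x/r_j).
\]
At each point at most one term has nonzero derivatives. Hence $(1+|x|)\psi'$ and $(1+x^2)\psi''$ are bounded, and so is $\cL\psi$. For a short impulse $\zeta$ at $x$, let $j$ be the first index with $|x|\le2r_j$. The earlier terms are already maximal at $x$, and the later ones vanish at $x+\zeta$. Only the $j$-th term can increase.
\end{proof}

Let $\delta=\frac13\min(k,\kappa)$, and call a short impulse \emph{tight} if $\ell\le\delta$. For tight impulses,
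\begin{equation}\label{tight}
[V]\ge\tfrac23k\quad\text{(player I)},\qquad [V]\le-\tfrac23k\quad\text{(player II)}.
\end{equation}
Moreover,
\begin{equation}\label{undo}
\text{an impulse $\xi$ of player I with $-\xi\in\cV$ is never tight.}
\end{equation}
Indeed, player II can undo such an impulse, so $[V]\le\chi(t,-\xi)$ by Lemma \ref{basic}. Lemma \ref{gap} then gives $\ell\ge\kappa$.

When $\cV$ is a half-line we need one more fact.

\begin{lem}\label{far}
If $\cV=[0,\infty)$, there is $R\ge0$ such that all tight impulses of player I start in $\{x\le R\}$.
\end{lem}
\begin{proof}
Let $\omega(t,x)=e^{C(T-t)}(\frac\pi2-\arctan x)$. Since $\cL\arctan=O(1/(1+|x|))$, we have $\cP\omega\ge0$ for large $C$. Put $L=\|f\|+1$. We claim that, for $\Lambda>0$ and $t\le s\le T$,
\begin{equation}\label{two}
\inf\,(V+\Lambda\omega)(s,\cdot)-\Lambda\omega(t,x)-L(s-t)\;\le\;V(t,x)\;\le\;\sup V(s,\cdot)+L(s-t).
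\end{equation}
Take $\psi$ from Lemma \ref{weight} and $\alpha\in(0,1)$ with $\alpha\|\cL\psi\|<1$. The function $\phi=-\Lambda\omega-L(s-t)-\alpha\psi$ satisfies $\cP\phi<f$, and $V-\phi$ attains its minimum over $[0,s]\times\R$. A minimum point with $t<s$ cannot lie in $\OII$, so player II has a short impulse of zero loss there. This impulse lowers $V$ by at least $k$ and raises $-\phi$ by at most $k/2$, which contradicts minimality. The minimum is thus attained at $t=s$, and letting $\alpha\to0$ gives the first inequality. The second is obtained in the same way from the maximum of $V-L(s-t)-\alpha\psi$, with $\OI$ and player I.

Suppose now that tight impulses of player I start at points $(t_j,y_j)$ with $y_j\to+\infty$ and $t_j\to t$. Along them $[V]\ge\underline c(t_j)-\delta$. Take $s\in(t,T]$, or $s=T$ if $t=T$. Since $\omega(t_j,y_j)\to0$, \eqref{two} yields
\[
\underline c(t)-\delta\le\sup V(s,\cdot)-\inf\,(V+\Lambda\omega)(s,\cdot)+2L(s-t).
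\]
As $\Lambda\to\infty$, the infimum tends to $\liminf_{y\to+\infty}V(s,y)$. This is at least $\sup V(s,\cdot)-\overline\chi(s)$, because $V(s,x)\le V(s,y)+\overline\chi(s)$ for $y\ge x$. Letting $s\to t$, we get $\underline c(t)-\delta\le\overline\chi(t)$, which contradicts $\delta<\kappa$.
\end{proof}

\begin{pro}\label{lyap}
There is a continuous function $\Psi\ge1$ on $Q$, tending to $+\infty$ with $|x|$ uniformly in $t$, such that for all small $\eps>0$:
\begin{itemize}
\item[(a)] $\eps[\Psi]<\ell^+$ for every short impulse of either player;
\item[(b)] $V+\eps\Psi$ is a supersolution of $\cP w=f+\eps$ in $\OII$, and $V-\eps\Psi$ is a subsolution of $\cP w=f-\eps$ in $\OI$.
\end{itemize}
\end{pro}
\begin{proof}
We first find $\Psi_0$ with $[\Psi_0]<0$ for all tight impulses. Let $\psi$ be as in Lemma \ref{weight}.

If $\cV=\{0\}$, only player I has tight impulses, and $\Psi_0=\psi-V$ works by \eqref{tight}.

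If $\cV=\R$, only player II has tight impulses by \eqref{undo}, and $\Psi_0=\psi+V$ works.

If $\cV=[0,\infty)$, then by \eqref{tight} and \eqref{undo} every tight impulse goes from some $x$ to some $y>x$. Take $R$ from Lemma \ref{far} and choose $\psi$ with $r_1=R+1$. Let $q(x)$ be smooth and nonincreasing, equal to $B$ for $x\le R$ and to $-B-k$ for $x\ge R+1$. Set
\[
G=\min(0,V+q),\qquad \Psi_0=\psi+G-\arctan x.
\]
A tight impulse of player I starts where $G=0$, and one of player II lowers $V+q$ by at least $\frac23k$. In both cases $[G]\le0$. If $y\le R+1$, then also $[\psi]\le0$. If $y>R+1$, then $(V+q)(t,y)\le-k$, so in both cases $[G]\le-\frac23k$, which outweighs $[\psi]\le k/2$. Thus $[\psi+G]\le0$, and the arctangent makes the inequality strict.

In all three cases $\Psi_0-\psi$ is bounded. Also, $\Psi_0$ is the minimum of one or two functions $aV+\phi(x)$ with $a\in\{-1,0,1\}$, $\phi$ smooth and $\cL\phi$ bounded. Put $\Psi=\Psi_0+C(1+T-t)$, with $C$ so large that $\Psi\ge1$ and $C\ge\|\cL\phi\|+\|f\|+1$ for each such $\phi$.

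Property (a) is clear for tight impulses. For the other short impulses $\ell>\delta$, while $[\Psi]$ is bounded above by a constant, so (a) holds for small $\eps$.

For $\eps<1$, each function $(1+\eps a)V+\eps\phi+\eps C(1+T-t)$ is a supersolution in $\OII$ with right-hand side $f+\eps(af-\cL\phi+C)\ge f+\eps$. Their minimum is $V+\eps\Psi$, and a minimum of supersolutions is a supersolution. In the same way $V-\eps\Psi$ is a maximum of subsolutions of $\cP w=f-\eps$ in $\OI$. This proves (b).
\end{proof}

\subsection{Smoothing}
The next lemma concerns only the linear operator $\cP$. It uses Alexandrov's theorem: \emph{a finite concave function on $\R^2$ has a second-order Taylor expansion at almost every point} (see \cite[Theorem A.2]{CIL}).

\begin{lem}\label{smooth}
Let $w$ and $F$ be continuous on $Q$, with $w$ bounded below. Suppose that $w$ is a supersolution of $\cP w=F$ in a relatively open set $O\subset Q$. For all compact sets $K\subset O$ and $K'\subset Q$ and all $\mu>0$, there is a smooth $W$ with $|W-w|\le\mu$ on $K'$ and $\cP W\ge F-\mu$ on $K$.
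\end{lem}
\begin{proof}
We may assume $K\subset K'$. For small $\gamma>0$, choose $\nu\in(0,\gamma^2)$ such that $b(s,x)$ and $\sigma(s,x)$ differ from $b(t,x)$ and $\sigma(t,x)$ by at most $\gamma^2$ when $(t,x)\in K$ and $|s-t|\le(T+1)\nu$. On $\R^2$ define
\[
u(t,x)=\min_{(s,y)\in Q}\Big\{w(s,y)+\frac{(x-y)^2}{2\gamma^2}+\frac{((1-\nu)t-s)^2}{2\nu^2}\Big\}.
\]
This is a concave function plus a quadratic, and its second difference quotients in $x$ are at most $\gamma^{-2}$.

Let $z\in K'$, let $(t,x)$ be within $\nu^2$ of $z$, and let $(s,y)$ be a minimizer. All estimates below are uniform in these choices as $\gamma\to0$. Use as a competitor the point $z$ with its time multiplied by $1-\nu$. This gives $u(t,x)\le w(z)+o(1)$. The two penalties are therefore bounded, so $(s,y)-z\to0$. By continuity of $w$ the penalties then tend to zero. Hence
\[
u(t,x)=w(z)+o(1),\qquad x-y=o(\gamma),\qquad (1-\nu)t-s=o(\nu).
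\]
In particular $s\le T-\nu T+o(\nu)<T$. If $z\in K$, then also $(s,y)\in O$, and by the choice of $\nu$ both $b(s,y)-b(z)$ and $\sigma(s,y)-\sigma(z)$ are $o(\gamma)$.

Suppose that $z\in K$ and that $u$ has a second-order expansion at $(t,x)$. At that point $u_x=(x-y)/\gamma^2=o(1/\gamma)$, and similarly $u_t=o(1/\nu)$. For every $a\in\R$, the definition of $u$ shows that
\[
(s',y')\longmapsto w(s',y')-u\Big(t+\frac{s'-s}{1-\nu},\,x+a(y'-y)\Big)+\frac{(x-y+(a-1)(y'-y))^2}{2\gamma^2}
\]
is minimal at $(s,y)$. We may replace $u$ here by its Taylor polynomial minus an arbitrarily small quadratic, and apply the supersolution property. This gives
\[
-\frac{u_t}{1-\nu}-b(s,y)u_x-\frac12\sigma(s,y)^2\Big(a^2u_{xx}-\frac{(a-1)^2}{\gamma^2}\Big)\ge F(s,y).
\]
If $\sigma(s,y)\ne0$, the choice $a=\sigma(z)/\sigma(s,y)$ yields
\[
-\frac{u_t}{1-\nu}-b(s,y)u_x-\frac12\sigma(z)^2u_{xx}+\frac{(\sigma(z)-\sigma(s,y))^2}{2\gamma^2}\ge F(s,y).
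\]
If $\sigma(s,y)=0$, the same inequality holds because $u_{xx}\le\gamma^{-2}$. By the estimates above and Alexandrov's theorem,
\begin{equation}\label{frozen}
-u_t-b(z)u_x-\tfrac12\sigma(z)^2u_{xx}\ge F(z)-o(1)\qquad\text{a.e.\ within distance $\nu^2$ of $z$.}
\end{equation}
Let $W=u*\theta$, where $\theta\ge0$ is a mollifier of radius $\nu^2$. Then $W=w+o(1)$ on $K'$. First derivatives commute with the convolution, since $u$ is locally Lipschitz. Fatou's lemma, applied to the second difference quotients, gives $W_{xx}\le u_{xx}*\theta$. Averaging \eqref{frozen} thus gives $\cP W(z)\ge F(z)-o(1)$ for $z\in K$.
\end{proof}

\subsection{Convergence of the scheme}
\begin{theo}\label{main}
Let Assumption \ref{A1} hold and let $V$ be a bounded continuous viscosity solution of \eqref{HJBI}. Suppose that the grids satisfy \eqref{grid} and that Assumption \ref{A2} holds. Then the unique solution $V^h$ of \eqref{scheme} converges to $V$ locally uniformly: for every $r>0$,
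\[
\max_{0\le n\le N,\ |x_i|\le r}|V^n_i-V(\tau^n,x_i)|\longrightarrow0\qquad\text{as }h\to0.
\]
\end{theo}
Since $V$ is continuous, the piecewise constant and piecewise linear extensions of $V^h$ then converge locally uniformly on $Q$ as well.

\begin{proof}
\emph{The barriers.} Fix $\eps\in(0,1)$ as in Proposition \ref{lyap}, and enlarge $r$ so that $\eps\Psi\ge2B+1$ for $|x|\ge r$. Let
\[
K=Q\cap\{|x|\le r\},\qquad K'=Q\cap\{|x|\le r+\rho(r)+1\}.
\]
The short impulses starting in $K$ form a compact set. By (a), there is $\mu\in(0,\eps)$ such that $\eps[\Psi]\le\ell^+-4\mu$ for all of them. By (b), Lemma \ref{smooth} applies to $\pm V+\eps\Psi$. It gives smooth functions $W^\pm$, within $\mu$ of $V\pm\eps\Psi$ on $K'$, such that
\begin{equation}\label{pde}
\cP W^+>f\ \text{ on }K\cap\{\Hi V-V\ge\mu\},\qquad \cP W^-<f\ \text{ on }K\cap\{V-\Hs V\ge\mu\}.
\end{equation}
For short impulses starting in $K$ we have
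\begin{equation}\label{jump}
[W^+]\le[V]+\ell^+-2\mu,\qquad [W^-]\ge[V]-\ell^++2\mu.
\end{equation}
We show that, for small $h$,
\begin{equation}\label{trap}
W^-\le V^h\le W^+\qquad\text{at all nodes of }K'.
\end{equation}
This gives $|V^h-V|\le2\eps\Psi$ at those nodes. The theorem follows, because $\Psi$ does not depend on $\eps$. Note that \eqref{trap} holds for $n=0$ since $\mu<\eps$, and on $K'\setminus K$ since $|V^h|\le B$.

\smallskip
\emph{Upper bound.} Write $W=W^+$ and suppose that the bound fails along a sequence $h\to0$. Let $n\ge1$ be the first level at which it fails, and let $x_i$ maximize $V^n-W(\tau^n,\cdot)$ among the nodes of $K'$. This node lies in $K$, so its neighbours lie in $K'$ and $(\cD^2V^n)_i\le(\cD^2W(\tau^n,\cdot))_i$. Pass to a subsequence along which $(\tau^n,x_i)\to z\in K$ and (i) and (ii) hold. Put
\[
A_h=W(\tau^n,x_i)-\tfrac h2(\sigma^n_i)^2(\cD^2W(\tau^n,\cdot))_i,\qquad C_h=\tilde W(\tau^{n-1},x_i+hb^n_i)+hf^n_i.
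\]
The point $x_i+hb^n_i$ is within $O(h)$ of a grid point, so the interpolation error in $C_h$ is $O(h\Delta x)$. Taylor's formula gives
\begin{equation}\label{taylor}
A_h\to W(z),\qquad (A_h-C_h)/h\to\cP W(z)-f(z).
\end{equation}
We have $V^n_i>W(\tau^n,x_i)$, while $V^{n-1}\le W(\tau^{n-1},\cdot)$ at the nodes of $K'$. The scheme therefore yields
\begin{equation}\label{up}
A_h<\min\big\{\max\{C_h,(H^cV^{n-1})_i\},\;(H^\chi V^{n-1})_i\big\}.
\end{equation}
The bound at level $n-1$ also applies near the target of any short impulse from $z$, by the choice of $K'$.

Take the optimal impulse of player II given by (i). Letting $h\to0$ in $A_h<(H^\chi V^{n-1})_i$ and using \eqref{jump}, we get
\[
0\le[W]+\chi\le\ell+\ell^+-2\mu.
\]
So $(\Hi V-V)(z)=\ell\ge\mu$. Hence $\cP W(z)>f(z)$ by \eqref{pde}, and $C_h<A_h$ for small $h$ by \eqref{taylor}.

Moreover $z\in\OII$, so the losses of player I at $z$ are nonnegative. For the limit impulse of player I given by (ii), \eqref{jump} gives
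\[
\limsup\,(H^cV^{n-1})_i\le W(z)+[W]-c\le W(z)-\ell+\ell^+-2\mu=W(z)-2\mu.
\]
Both entries of the maximum in \eqref{up} are thus eventually below $A_h$, a contradiction.

\smallskip
\emph{Lower bound.} Now write $W=W^-$. At the first level of failure take a node that minimizes $V^n-W(\tau^n,\cdot)$. As before we obtain $z\in K$, the limits \eqref{taylor}, and \eqref{up} with $>$ in place of $<$. The losses of player II are nonnegative, so for the limit impulse of player II given by (ii),
\[
\liminf\,(H^\chi V^{n-1})_i\ge W(z)+[W]+\chi\ge W(z)+2\mu.
\]
For small $h$ we must therefore have both $A_h>(H^cV^{n-1})_i$ and $A_h>C_h$. With the optimal impulse of player I given by (i), the first inequality leads to
\[
0\ge[W]-c\ge-\ell-\ell^++2\mu.
\]
So $(V-\Hs V)(z)=\ell\ge\mu$, and $\cP W(z)<f(z)$ by \eqref{pde}. By \eqref{taylor}, this contradicts $A_h>C_h$.
\end{proof}

\begin{rem}
The paper \cite{EZ} also displays a variant of \eqref{scheme} in which the diffusion term enters only the continuation branch. Solving its $i$-th equation for $V^n_i$ defines a contraction of the ball of radius $\|V^{n-1}\|+h\|f\|$, so Lemma \ref{stab} still holds. The proof above then applies, with $W(\tau^n,x_i)$ in place of $A_h$ in the comparisons with the two impulse branches.
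\end{rem}

\begin{rem}
When $\cU=\cV=\R$, condition \eqref{cosso} is used only through the inequality $c(t,\xi)\ge\chi(t,-\xi)+\kappa$ in \eqref{undo}. The theorem therefore also holds for $c=\lambda_1|\xi|+k_1$ and $\chi=\lambda_2|\eta|+k_2$ with $\lambda_1\ge\lambda_2>0$ and $k_1>k_2>0$, although these costs violate \eqref{cosso}. For them Assumption \ref{A2} is automatic if all impulses between nodes are available, since an optimal impulse costs at most $2B$ more than the null one.
\end{rem}

\section{Example: a hypothesis on the impulses is needed}\label{s5}
Take $T=1$, $b=\sigma=g=0$, $\cU=\cV=[0,\infty)$, $c=2$ and $\chi=1$. These data satisfy the conditions on the data in \cite[Assumption 2.1]{EZ} for every bounded Lipschitz $f$. Fix any grids satisfying \eqref{grid}. Fix any impulse sets such that, for each $a>0$ and all small $h$, player I can jump from every node of $[0,a]$ to a point beyond $a+1$. This is the case, for instance, if all rightward impulses between nodes are available.

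\begin{pro}
For these data, grids and impulse sets, there are a bounded Lipschitz $f$ and a bounded continuous viscosity solution $V$ of \eqref{HJBI} such that $V^h$ does not converge locally uniformly to $V$.
\end{pro}
\begin{proof}
Let $a_1=1$. Given $a_j$, choose $h_j<1/j$ such that $\Delta x<1$, $x_0<0$, $x_M>a_j+2$, and the property above holds for $a=a_j+1$. Then choose $a_{j+1}>x_M+1$. Put
\[
f(x)=-5\sum_{j\ge1}(1-|x-a_j|)^+,\qquad V(t,x)=\min\{(1-t)f(x),\;1-5(1-t)\}.
\]
The function $V(t,\cdot)$ attains its minimum $-5(1-t)$ at every $a_j$, and its oscillation is at most $1$. Hence $\Hi V=1-5(1-t)\ge V$ and $\Hs V<V$. On each line $\{x=\text{const}\}$ we have $-V_t\le f$ almost everywhere, and $V=(1-t)f$ on the open set $\{V<\Hi V\}$. So $V$ is a viscosity solution, and $V(0,\cdot)\le-4$.

For $h=h_j$, the function $f$ vanishes at all nodes with $x_i\ge a_j+1$. Impulses go to the right, so induction on $n$ gives $V^n_i\ge0$ at these nodes. It follows that $(H^cV^{n-1})_i\ge-2$ for all $x_i\ge0$. Since $V^n_i\ge\min\{(H^cV^{n-1})_i,(H^\chi V^{n-1})_i\}$, a second induction gives $V^n_i\ge-2$ for all $x_i\ge0$. Thus $V^{h_j}(0,x_i)-V(0,x_i)\ge2$ at the nodes of $[0,1]$.
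\end{proof}

\section{Conclusion}\label{s6}
We have proved that the explicit-impulse scheme converges to a given bounded continuous viscosity solution of \eqref{HJBI}, in one dimension and under Assumptions \ref{A1} and \ref{A2}. The gap between the two costs provides a function that decreases along the tight impulses of both players. This function yields strict smooth barriers, and the scheme enters only through a discrete maximum principle and one Taylor expansion. Two questions remain.
\begin{enumerate}
\item Lemma \ref{gap} holds in any dimension, but Proposition \ref{lyap} uses the order of the real line. Is there a substitute in higher dimension for coefficients of linear growth?
\item The margin $\mu$ comes from compactness. Can it be made explicit for Lipschitz data, so as to give a rate of convergence?
\end{enumerate}

\end{document}
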